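\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\def\E{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\reals{\mathbb{R}}
\def\tp{{\sf T}}
\def\tr{{\rm tr}\,}
\def\thr{{\sf Thr}}
\def\normal{{\sf N}}
\def\cR{\mathcal{R}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\tTh{\widetilde{\Theta}}
\def\hTh{\widehat{\Theta}}
\def\bTh{\overline{\Theta}}
\def\tL{\widetilde{L}}
\def\tM{\widetilde{M}}
\def\hB{\widehat{B}}
\def\hH{\widehat{H}}
\def\hw{\widehat{w}}
\def\eps{\epsilon}

\title{Adaptive Control of High Dimensional Linear Quadratic Systems\\ with Unknown Sparsity and Unbounded Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning to control a linear quadratic system with $p$ states and $r$ inputs. Ibrahimi, Javanmard and Van Roy proved a regret bound of $\tilde O(p\sqrt T)$ when the rows of the dynamics have known sparsity and a whole neighborhood of controllers is identifiable. We give an algorithm, built from convex programs and Riccati equations, that needs neither condition. Its regret satisfies an oracle inequality at every horizon. If the dynamics have $s$ nonzero entries in arbitrary positions, $m\ge r$ of them in the input matrix, the bound is $\tilde O(\sqrt{(rm+p)T}+s+p)$. The algorithm knows neither $s$ nor $m$, and both $\sqrt T$ terms are optimal up to logarithms. For rows of constant sparsity the bound is $\tilde O(\sqrt{prT}+p+r)$. For approximately sparse dynamics, with $r=p$ and columns in an $\ell_\nu$ ball, the same algorithm attains the optimal rate $p\,T^{2/(4-\nu)}$. The main step is a nonlinear certainty equivalent controller whose loss is governed by the Frobenius error of its model, even when the error is large in operator norm.
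\end{abstract}

\section{Introduction}

A linear quadratic (LQ) system with state $x(t)\in\reals^p$, control $u(t)\in\reals^r$ and cost $c(t)$ is described by
\begin{equation}\label{eq:sys}
x(t+1)=A^0x(t)+B^0u(t)+w(t+1),\qquad c(t)=x(t)^\tp Qx(t)+u(t)^\tp Ru(t).
\end{equation}
Here $x(0)=0$ and the $w(t)$ are independent $\normal(0,I_p)$ vectors. The controller knows $Q$ and $R$ but not $\Theta^0=[A^0,B^0]$. If $J_*$ is the optimal average cost for known $\Theta^0$, the regret is
\[
\cR(T)=\sum_{t=0}^T\big(c(t)-J_*\big).
\]

For unstructured $\Theta^0$, regret of order $\sqrt T$ was first obtained in \cite{AS}, and later by efficient algorithms \cite{CKM,MTR}. Simchowitz and Foster \cite{SF} found the optimal leading term $\tilde\Theta(\sqrt{r^2pT})$. Their upper bound has an additive term quadratic in the dimension, so it says nothing when $T\ll p$. Expected regret polylogarithmic in $T$ is possible when $B^0$ is known \cite{CCK,JP}. Similar rates hold when side information makes the optimal controller identifiable in closed loop \cite{FTM,Liu}. We assume no such information.

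Ibrahimi, Javanmard and Van Roy \cite{IJV} proposed sparsity as the way to reach $T\ll p$. They proved $\cR(T)=\tilde O(p\sqrt T)$ when each row of $\Theta^0$ has at most $k$ nonzero entries, for a known $k$. They assume that the initial controller is \emph{identifiable}: it makes the closed loop a contraction, and the covariance of $(x,u)$ satisfies a sparse eigenvalue condition and an irrepresentability condition. They assume the same of the optimal controller of every model whose rows are close to those of $\Theta^0$. Each episode of their algorithm solves a nonconvex problem. Later work includes offline synthesis when both rows and columns are sparse \cite{FMS}, systems with many irrelevant coordinates \cite{EKKZ}, and mirror descent adaptation laws for structured parameters \cite{BE}.

A basic obstacle remains. Sparse regression gives a model with a small error in each row. Guarantees for certainty equivalent and robust controllers, including the dimension-free ones of \cite{PSAB}, need a small error in \emph{operator norm} \cite{MTR,SF,FMS}. The two differ when the system has hubs, as do the social networks that motivate \cite{IJV}. A column with $p$ entries $\pm p^{-1/2}$ adds one entry to each row and has norm one, yet its entries stay below the noise level for order $p$ steps. In \cite{IJV} the obstacle is removed by the neighborhood assumption. We show in Section~\ref{sec:main} that, for well conditioned costs, this assumption forces their first episode to last $\Omega(p)$ steps.

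We construct a controller that needs no accuracy in operator norm, and use it to prove a regret bound for every bounded system with a known contracting gain (Theorem~\ref{thm:regret}). The table lists consequences for a single algorithm, up to logarithmic factors. The algorithm is not told which line applies, or the values of $s,m,k,\nu,T$.
\begin{center}
\begin{tabular}{ll}
\hline
Structure of $\Theta^0$ & Regret, for all $T\ge1$\\ \hline
$s$ nonzero entries anywhere, $m\ge r$ of them in $B^0$ & $\sqrt{(rm+p)T}+s+p$\\
$k$ nonzero entries per row (the setting of \cite{IJV}) & $\sqrt{pr\min(k,r)\,T}+pk+r$\\
$r=p$, columns in the unit $\ell_\nu$ ball, $0<\nu\le1$ & $p\,T^{2/(4-\nu)}$\\
none (recovers the rate of \cite{SF}) & $\sqrt{r^2pT}+p(p+r)$\\ \hline
\end{tabular}
\end{center}
Theorem~\ref{thm:lower} shows that the terms growing with $T$ are optimal up to logarithms. We do not claim that the additive terms are optimal. The coefficient of $\sqrt T$ does not depend on the sparsity of $A^0$. With a bounded number of inputs it is $\sqrt p$, against $p$ in \cite{IJV}. Since $J_*$ is of order $p$, the second line with $r=O(p)$ gives $(1+\eps)$ times the optimal cost after $\tilde O(k/\eps^2)$ steps, with or without hubs.

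Several ingredients come from earlier work. The episode lengths and the row-by-row LASSO follow \cite{IJV}. Driving an internal model by reconstructed disturbances is the standard implementation in system level synthesis \cite{ADLM}, and a nonlinear blend of two such controllers appears in \cite{YH}. A posteriori residuals are classical in adaptive control \cite{GS}. Our potential is the Gaussian mixture martingale \cite{PKL}. We use it as potentials are used in parameter-free and scale-invariant online learning \cite{MO,KKW}, with an implicit update \cite{KB,CCO}. Estimating the risk of an estimator on fresh data is a device from adaptive confidence sets \cite{NG}. The new steps are the reconstruction bound for unbounded regressors (Lemma~\ref{lem:filter}) and its use in place of a small-gain condition (Theorems~\ref{thm:control} and~\ref{thm:learning}).

\medskip\noindent{\bf Notation:}
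Let $q=p+r$ and $y(t)=[x(t)^\tp,u(t)^\tp]^\tp$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_0$ for the number of nonzero entries. Rows are indexed by $a$ and columns by $b$, and $\Theta_a$ is row $a$ of $\Theta$. The map $\thr_\lambda$ sets to zero every entry of magnitude at most $2\lambda$. The positive constants $C,c$ may change from line to line. They depend only on the parameters $\kappa,\rho$ introduced next.

\section{Algorithm}

The algorithm is given $\kappa\ge1$, $\rho\in(0,1)$ and a gain $L_0\in\reals^{r\times p}$. It keeps its model in the compact convex set
\[
\Omega=\big\{\Theta=[A,B]:\ \|\Theta\|\le\kappa,\ \|A-BL_0\|\le\rho\big\}.
\]
For $\Theta\in\Omega$, let $K(\Theta)$ be the positive definite solution of the Riccati equation, $L(\Theta)$ the optimal gain and $M(\Theta)$ the closed loop matrix:
\[
K=Q+A^\tp KA-A^\tp KBL,\qquad L=(R+B^\tp KB)^{-1}B^\tp KA,\qquad M=A-BL .
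\]
An episode has an accuracy $\lambda$, a confidence parameter $h$, and a nominal length $n=h/\lambda^2$. It consists of a control phase, a rest, possibly some probing rounds, and a model update. A \emph{rest} is $h$ steps of $u=-L_0x$.

\medskip\noindent{\bf Design of the controller:}
Given a model $\tTh\in\Omega$, let $\tL=L(\tTh)$, $\tM=M(\tTh)$ and $\bTh=\thr_\lambda(\tTh)$. For $S\in\reals^{p\times q}$ and $V\in[1,\infty)^q$ define
\[
\Phi(S,V)=\frac1{pq}\sum_{a,b}V_b^{-1/2}\exp\Big(\frac{S_{ab}^2}{2V_b}\Big).
\]
Count time from the start of the phase, and set $\xi(0)=0$, $S(0)=0$, $V_b(0)=1$. For $0\le t<n$,
\begin{align}
u(t)&=-\tL\xi(t)-L_0\big(x(t)-\xi(t)\big),\qquad V_b(t+1)=V_b(t)+y_b(t)^2,\label{eq:control}\\
\hw(t+1)&=\arg\min_{v\in\reals^p}\Big\{\tfrac12\|x(t+1)-\bTh y(t)-v\|^2+\Phi\big(S(t)+vy(t)^\tp,V(t+1)\big)\Big\},\label{eq:filter}\\
\xi(t+1)&=\tM\xi(t)+\hw(t+1),\qquad S(t+1)=S(t)+\hw(t+1)y(t)^\tp.\label{eq:internal}
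\end{align}
Thus $\xi$ simulates the optimally controlled model under the reconstructed noise $\hw$, and $L_0$ acts on the remainder $x-\xi$. The potential keeps $\hw$ from becoming correlated with any coordinate of $y$. This is what stops the model error from being amplified around the loop.

\medskip\noindent{\bf Probing the input matrix:}
A probing round of accuracy $\mu$ uses $u(t)=-L_0x(t)+\eta(t)$ with independent Gaussian vectors $\eta(t)$. It has three parts.
\begin{enumerate}
\item Rest. Then take $n'=h/\mu^2$ steps with $\eta(t)\sim\normal(0,I_r)$. Summing over these steps, set $Z=\frac1{n'}\sum_t x(t+1)\eta(t)^\tp$ and $\hB=\thr_\mu(Z)$.
\item For $l=1,\dots,h$: rest, then take one step, at time $t_l$, with $\eta(t_l)\sim\normal(0,\mu^{-2}I_r)$. Set
\[
Y=\frac{\mu^2}h\sum_{l=1}^h\Big(\|x(t_l+1)-\hB\eta(t_l)\|^2-\|x(t_l)\|^2\Big),\qquad U=2Y+\sqrt p\,\mu^2 .
\]
\item Rest, and return $(\hB,U)$.
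\end{enumerate}
The number $U$ is an upper confidence bound on $\|\hB-B^0\|_F^2$. It takes the place of prior knowledge of the sparsity.

\medskip\noindent{\bf Updating the model:}
From the control phase form $\hH=\frac1n\sum_{t<n}y(t)y(t)^\tp$, the weights $\omega_b=\lambda(1+\hH_{bb})^{1/2}$, and the norm $\|\theta\|_\omega=\sum_b\omega_b|\theta_b|$. Split $\theta\in\reals^q$ as $(\theta_A,\theta_B)\in\reals^p\times\reals^r$. With the latest $\hB$, solve for each row
\begin{equation}\label{eq:lasso}
\hTh_a\in\arg\min_{\|\theta\|\le\kappa}\ \frac1{2n}\sum_{t<n}\big(x_a(t+1)-\langle\theta,y(t)\rangle\big)^2+\frac12\|\theta_B-\hB_a\|^2+\|\theta\|_\omega .
\end{equation}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
{\sc Algorithm}. {\bf Input:} $\kappa,\rho,L_0$ and a failure probability $\delta\in(0,1/2]$.

Set $\tTh^{(0)}=0$, $j=-1$, $U=\infty$. Let $C_0=C_0(\kappa,\rho)$ be a large constant. For $i=0,1,2,\dots$:
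\begin{enumerate}
\item Set $\lambda_i=2^{-i}$, $h_i=\lceil C_0(i+\log(q/\delta))\rceil$ and $n_i=4^ih_i$. Use these values throughout the episode.
\item Run the control phase \eqref{eq:control}--\eqref{eq:internal} with the model $\tTh^{(i)}$. Then rest.
\item While $j<i$ and $4^iU>4^jr$: increase $j$ by one, and replace $(\hB,U)$ by the output of a probing round of accuracy $2^{-j}$.
\item Compute $\hTh$ from \eqref{eq:lasso}. Let $\tTh^{(i+1)}$ be its Frobenius projection onto $\Omega$.
\end{enumerate}}}
\end{center}

Problem \eqref{eq:filter} splits into $p$ strongly convex problems in one variable. Problem \eqref{eq:lasso} is convex, and the projection is a semidefinite program. We assume these are solved exactly.

\section{Main Results}\label{sec:main}

The upper bounds use one assumption.

\medskip\noindent{\bf Assumption:} $\Theta^0\in\Omega$, $\|L_0\|\le\kappa$, and the eigenvalues of $Q$ and $R$ lie in $[1/\kappa,\kappa]$.

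\medskip
Let $K_*,L_*,M_*$ denote $K,L,M$ at $\Theta^0$, so that $J_*=\tr K_*$. Let $M_0=A^0-B^0L_0$. Sparsity is not assumed. It enters through the following quantities.

\begin{definition}
For $\lambda,\mu>0$ let
\begin{gather*}
s_\lambda(\Theta)=\sum_{a,b}\min\Big(1,\frac{|\Theta_{ab}|}\lambda\Big),\qquad N(\Theta)=\sum_b\Big(\sum_a|\Theta_{ab}|\Big)^2,\\
\chi_\lambda=1+s_\lambda(\Theta^0)+N(\Theta^0),\qquad G(\mu)=\sqrt p\,\mu^2+\sum_{a,b}\min\big(\mu^2,(B^0_{ab})^2\big).
\end{gather*}
\end{definition}
The sum in $G$ is the ideal risk of Donoho and Johnstone \cite{DJ} for $B^0$ at noise level $\mu$. By Cauchy--Schwarz, $N(\Theta)\le\kappa^2\|\Theta\|_0$ whenever the columns of $\Theta$ have norm at most $\kappa$. Hence
\begin{equation}\label{eq:hard}
\chi_\lambda\le1+2\kappa^2\|\Theta^0\|_0,\qquad G(\mu)\le(\|B^0\|_0+\sqrt p)\mu^2 .
\end{equation}

The first two theorems concern one control phase. In all statements about a single episode, $h$ and $\lambda^{-2}$ are positive integers, $n=h/\lambda^2$, and
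\begin{equation}\label{eq:standing}
h\ge C_1\log(qn).
\end{equation}
A state is \emph{settled} if $\|x\|^2\le C_2(p+h)$. The constants are chosen large in the order $C_2,C_1,C_0$. In statements about a single episode, $C$ and $c$ do not depend on $C_1$ or $C_0$.

We compare the phase with the optimally controlled trajectory under the same noise: $x^*(0)=0$, $x^*(t+1)=M_*x^*(t)+w(t+1)$, $u^*=-L_*x^*$, and $y^*=(x^*,u^*)$. Define
\[
D_b=\sum_{t<n}\big(y_b(t)-y^*_b(t)\big)^2,\qquad D=\sum_bD_b+\|x(n)-x^*(n)\|^2 .
\]

\begin{thm}\label{thm:control}
Run a control phase from any settled state with any model $\tTh\in\Omega$. With probability at least $1-e^{-ch}$,
\[
D\le C\big(n\|\tTh-\Theta^0\|_F^2+h\chi_\lambda+p\big).
\]
\end{thm}
There is no condition on the model error. The gain $\tL$ need not even stabilize the true system.

\begin{thm}\label{thm:learning}
In the same setting, with probability at least $1-e^{-ch}$, the solution of \eqref{eq:lasso} satisfies, simultaneously for all $\hB\in\reals^{p\times r}$,
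\[
n\|\hTh-\Theta^0\|_F^2\le C\big(n\|\hB-B^0\|_F^2+h\chi_\lambda+\sqrt{h\chi_\lambda D}\big).
\]
\end{thm}
Because $D$ enters only through its square root, the two bounds combine into a contraction across episodes. This gives the main result.

\begin{thm}\label{thm:regret}
With probability at least $1-\delta$, the algorithm satisfies, for all $T\ge1$ and with $\ell=\log(qT/\delta)$,
\begin{equation}\label{eq:main}
\cR(T)\le C\Big(\inf_{\mu>0}\Big\{\frac{r\ell}{\mu^2}+T\,G(\mu)\Big\}+\sqrt{pT\ell}+\ell^2\chi_{1/\sqrt T}+\ell^3q\Big).
\end{equation}
\end{thm}

\begin{coro}\label{cor:rates}
Statements (i)--(iii) hold on the event of Theorem~\ref{thm:regret}.
\begin{enumerate}
\item[(i)] If $\|\Theta^0\|_0\le s$ and $\|B^0\|_0\le m$, then $\cR(T)\le C\big(\sqrt{(rm+r\sqrt p+p)T\ell}+(s+q)\ell^3\big)$. The term $r\sqrt p$ can be dropped if $m\ge\min(r,\sqrt p)$.
\item[(ii)] If the rows of $\Theta^0$ are $k$-sparse, $k\ge1$, then $\cR(T)\le C\big(\sqrt{pr\min(k,r)T\ell}+(pk+r)\ell^3\big)$.
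\item[(iii)] If $r=p$, $0<\nu\le1$ and $\sum_a|\Theta^0_{ab}|^\nu\le1$ for all $b$, then $\cR(T)\le Cp\,T^{2/(4-\nu)}\ell^3$.
\item[(iv)] If $T$ is known, a variant of the algorithm satisfies \eqref{eq:main} in expectation, with $\ell=\log(qT)$ and without the term $\sqrt{pT\ell}$. If $m$ is known as well, a variant has $\E\cR(T)\le C\big(\sqrt{rmT\ell}+(s+q)\ell^3\big)$.
\end{enumerate}
\end{coro}

\begin{thm}\label{thm:lower}
Let $Q=I$, $R=I$, $L_0=0$, $\kappa=1$, $\rho=1/2$. Fix any policy, possibly randomized and dependent on $T$.
\begin{enumerate}
\item[(a)] Let $d\in\{1,\dots,p\}$, $k=\lceil rd/p\rceil$ and $T\ge dk^2$. There is $\Theta^0=[I/2,B^0]\in\Omega$ with
\[
\E\cR(T)\ge c\sqrt{r\|B^0\|_0T}-4p .
\]
The matrix $B^0$ has exactly $d$ nonzero entries in each column and at most $k$ in each row, all of magnitude at most $(dT)^{-1/4}$.
\item[(b)] For $\Theta^0=0$ and any $T\ge1$, $\prob\big(\cR(T)\ge\sqrt{pT}-p\big)\ge c$.
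\end{enumerate}
\end{thm}
For $r\le m\le pr$, part (a) with $d=\lfloor m/r\rfloor$ matches the term $\sqrt{rmT}$, and part (b) matches $\sqrt{pT}$. For $r=p$ and $T^{\nu/(4-\nu)}\le p$, take $d=\lfloor T^{\nu/(4-\nu)}\rfloor$. Then $dk^2=d^3\le T$ and $d(dT)^{-\nu/4}\le1$. So the instance belongs to the class in (iii), and its expected regret is at least $cp\,T^{2/(4-\nu)}-4p$.

\medskip\noindent{\bf Comparison with \cite{IJV}:}
Of the three identifiability conditions we keep only contraction, and only for the initial gain. We add that the costs are well conditioned and that $\Theta^0$ and $L_0$ have bounded norm. Conditions of this kind are standard in later work \cite{MTR,SF}, but are not stated in \cite{IJV}. Suppose they hold, together with the hypotheses of \cite{IJV} with dimension-free constants $C,C_{\min},\rho$. Two restrictions follow.

First, each input has stationary variance at least $C_{\min}$ under $L_*$, while these variances sum to at most $\|L_*\|^2p/(1-\rho^2)$. So $r=O(p)$. For constant $k$, bound (ii) is therefore never worse than $\tilde O(p\sqrt T)$, and its leading term is smaller by the factor $\sqrt{p/r}$.

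Second, $\|K(\Theta)\|\le C$ is assumed for every $\Theta$ whose rows are within $\eps$ of those of $\Theta^0$. Obtain $A$ by adding $\eps$ to each entry of the first column of $A^0$. The Bellman equation for $[A,B^0]$ gives
\[
e_1^\tp Ke_1\ge\frac1\kappa\min_u\big(\|u\|^2+\|Ae_1+B^0u\|^2\big)\ge\frac{\|Ae_1\|^2}{\kappa(1+\kappa^2)},\qquad\|Ae_1\|\ge\eps\sqrt p-\kappa .
\]
So $\eps=O(p^{-1/2})$, and their first episode, whose length is at least of order $\eps^{-2}$, lasts $\Omega(p)$ steps.

\section{Analysis}

Within an episode, \emph{w.h.p.} means with probability at least $1-e^{-ch}$, conditionally on the past. By \eqref{eq:standing}, any $(qn)^C$ such events hold together w.h.p. The lemmas are proved in the Appendix.

We use two standard facts. First, suppose $\|M^t\|\le C\gamma^t$ for a constant $\gamma<1$, and $z(t+1)=Mz(t)+f(t)$. Young's convolution inequality gives
\begin{equation}\label{eq:stable}
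\sum_{t\le n}\|z(t)\|^2\le C\Big(\|z(0)\|^2+\sum_{t<n}\|f(t)\|^2\Big).
\end{equation}
Second, let $g$ be a standard Gaussian vector and $W$ a symmetric matrix. Applying \cite[Lemma 1]{LM} to the positive and negative parts of $W$ gives, for $\tau>0$,
\begin{equation}\label{eq:gauss}
\prob\big(|g^\tp Wg-\tr W|>4\|W\|_F\sqrt\tau+4\|W\|\tau\big)\le4e^{-\tau}.
\end{equation}
If $z(0)=0$ and $f(t)=w(t+1)$, then by \eqref{eq:stable} the stacked vector $(z(t))_t$ has covariance of norm at most $C$. So for a fixed matrix $P$ and a fixed $n''\ge h$, w.h.p.,
\begin{equation}\label{eq:energy}
\sum_{t<n''}\|Pz(t)\|^2\le Cn''\|P\|_F^2,\qquad\|z(n'')\|^2\le C(p+h).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:control}}

Let $F=\|\tTh-\Theta^0\|_F^2$ and $E=\Theta^0-\bTh$. The first lemma is a global form, valid on $\Omega$, of the perturbation bounds in \cite{MTR,SF}.

\begin{lemma}\label{lem:riccati}
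There is $\gamma=\gamma(\kappa,\rho)<1$ such that, for all $\Theta,\Theta'\in\Omega$, we have $\|K(\Theta)\|+\|L(\Theta)\|\le C$, $\|M(\Theta)^t\|\le C\gamma^t$, and
\[
\|L(\Theta)-L(\Theta')\|_F+\|M(\Theta)-M(\Theta')\|_F\le C\|\Theta-\Theta'\|_F .
\]
\end{lemma}

The plain residual $x(t+1)-\bTh y(t)$ differs from the noise by $Ey(t)$, whose energy can be proportional to that of $y$. The next lemma shows that the error of \eqref{eq:filter} grows only like the square root of the energy of $y$, up to a logarithm.

\begin{lemma}\label{lem:filter}
With probability at least $1-e^{-h}$,
\[
\sum_{t=1}^n\|\hw(t)-w(t)\|^2\le4\sum_{a,b}|E_{ab}|\sqrt{V_b(n)\log\big(1+pq|E_{ab}|V_b(n)\big)}+2h+2 .
\]
\end{lemma}

\begin{lemma}\label{lem:threshold}
Let $\sigma=s_\lambda(\Theta^0)+F/\lambda^2$. Then $\sum_{a,b}|E_{ab}|\le4\lambda\sigma$ and $N(E)\le2N(\Theta^0)+2\kappa^2\sigma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
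Let $e=\xi-x^*$ and $f=(L_0-\tL)e+(L_*-\tL)x^*$. From \eqref{eq:sys}, \eqref{eq:control} and \eqref{eq:internal},
\begin{align*}
e(t+1)&=\tM e(t)+(\tM-M_*)x^*(t)+\hw(t+1)-w(t+1),\\
(u-u^*)(t)&=-L_0(x-x^*)(t)+f(t),\\
(x-x^*)(t+1)&=M_0(x-x^*)(t)+B^0f(t).
\end{align*}
Apply \eqref{eq:stable} to the first and third lines. Bound the terms in $x^*$ by \eqref{eq:energy} and Lemma~\ref{lem:riccati}. W.h.p.,
\begin{equation}\label{eq:D1}
D\le C\Big(p+h+nF+\sum_{t=1}^n\|\hw(t)-w(t)\|^2\Big).
\end{equation}
Applying \eqref{eq:energy} to each coordinate of $y^*$ shows that, w.h.p.,
\begin{equation}\label{eq:Vb}
V_b(n)=1+n\hH_{bb}\le Cn+2D_b\quad\text{for all }b .
\end{equation}

We first obtain a crude bound. Insert Lemma~\ref{lem:filter} in \eqref{eq:D1}, and use $|E_{ab}|\le2\kappa$, $F\le4\kappa^2p$ and $\log(1+z)\le\sqrt z$. This gives $D\le(qn)^C(1+D^{3/4})$. Since $D$ is finite,
\begin{equation}\label{eq:crude}
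D\le(qn)^C,\qquad\tr\hH\le(qn)^C .
\end{equation}
By \eqref{eq:standing}, the logarithms in Lemma~\ref{lem:filter} are therefore at most $h$. Now \eqref{eq:Vb} and Cauchy--Schwarz over the columns give
\[
\sum_{t=1}^n\|\hw(t)-w(t)\|^2\le C\sqrt h\sum_{a,b}|E_{ab}|\big(\sqrt n+\sqrt{D_b}\big)+4h
\le C\Big(\sqrt{nh}\sum_{a,b}|E_{ab}|+\sqrt{hN(E)D}+h\Big).
\]
Insert this in \eqref{eq:D1}, and bound the term containing $\sqrt D$ by $D/2+ChN(E)$. We get
\[
D\le C\Big(p+h+nF+\sqrt{nh}\sum_{a,b}|E_{ab}|+hN(E)\Big).
\]
Lemma~\ref{lem:threshold} completes the proof, because $\lambda\sqrt{nh}=h$ and $h\sigma=hs_\lambda(\Theta^0)+nF$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learning}}

The data of a control phase are not Gaussian. We use only \eqref{eq:Vb}, \eqref{eq:crude} and the next two lemmas. Let $H^+=\hH+{\rm diag}(0_p,I_r)$.

\begin{lemma}\label{lem:gradient}
W.h.p., $\big|\frac1n\sum_{t<n}w_a(t+1)y_b(t)\big|\le\omega_b/2$ for all $a,b$.
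\end{lemma}

\begin{lemma}\label{lem:hessian}
W.h.p., $v^\tp H^+v\ge c\|v\|^2-\|v\|_\omega^2$ for all $v\in\reals^q$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
We follow the usual LASSO argument \cite{BRT}. Fix a row $a$, and regard $\theta=\Theta^0_a$ and $v=\hTh_a-\theta$ as vectors. Set
\[
\zeta=\|\hB_a-B^0_a\|^2,\qquad J=\{b:|\theta_b|>\omega_b\},\qquad\psi_a=\zeta+\sum_b\min(\omega_b^2,\omega_b|\theta_b|).
\]
The point $\theta$ is feasible in \eqref{eq:lasso}. Compare the objective at $\theta+v$ and at $\theta$, using Lemma~\ref{lem:gradient} and $\|v_B+B_a^0-\hB_a\|^2\ge\frac12\|v_B\|^2-\zeta$. This gives
\[
\tfrac14v^\tp H^+v\le\zeta+\tfrac12\|v\|_\omega+\|\theta\|_\omega-\|\theta+v\|_\omega .
\]
The last difference is at most $2\|v_J\|_\omega+2\|\theta_{J^c}\|_\omega-\|v\|_\omega$, and $\|v_J\|_\omega\le\sqrt{\psi_a}\|v\|$. Therefore
\begin{equation}\label{eq:basic}
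\tfrac14v^\tp H^+v+\tfrac12\|v\|_\omega\le2\sqrt{\psi_a}\,\|v\|+2\psi_a .
\end{equation}
We claim that $\|v\|^2\le C\psi_a$. Since $\|v\|\le2\kappa$, this is clear if $\psi_a>1$. If $\psi_a\le1$, then \eqref{eq:basic} gives $\|v\|_\omega^2\le C\psi_a$. Lemma~\ref{lem:hessian} and \eqref{eq:basic} then give $c\|v\|^2\le8\sqrt{\psi_a}\|v\|+C\psi_a$, and the claim follows.

By \eqref{eq:Vb}, $\omega_b\le C\lambda$ if $D_b\le n$, and $\omega_b\le C\lambda\sqrt{D_b/n}$ otherwise. Hence
\[
\sum_a\psi_a\le\|\hB-B^0\|_F^2+C\lambda^2s_\lambda(\Theta^0)+C\lambda\sum_{a,b}|\Theta^0_{ab}|\sqrt{D_b/n}.
\]
By Cauchy--Schwarz the last term is at most $C\lambda\sqrt{N(\Theta^0)D/n}$. Multiply by $n=h/\lambda^2$ to conclude.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\subsubsection{Cost decomposition}

Let $\Delta(t)=u(t)+L_*x(t)$ and $\cD(T)=\sum_{t\le T}\|\Delta(t)\|^2$. Completing the square in the Riccati equation gives
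\[
c(t)+(\Theta^0y(t))^\tp K_*\Theta^0y(t)=x(t)^\tp K_*x(t)+\Delta(t)^\tp(R+B^{0\tp}K_*B^0)\Delta(t).
\]
Substitute $\Theta^0y(t)=x(t+1)-w(t+1)$ and sum over $t$:
\begin{align}
\cR(T)&=\sum_{t=0}^T\Delta(t)^\tp(R+B^{0\tp}K_*B^0)\Delta(t)-x(T+1)^\tp K_*x(T+1)+X(T),\label{eq:decomp}\\
X(T)&=\sum_{t=0}^T\Big(2w(t+1)^\tp K_*\Theta^0y(t)+w(t+1)^\tp K_*w(t+1)-\tr K_*\Big).\nonumber
\end{align}
In particular, $\cR(T)\le C\cD(T)+X(T)$.

\subsubsection{Technical lemmas}

\begin{lemma}\label{lem:probe}
(a) A rest started at a state $x$ with $\|x\|\le(qn)^C$ w.h.p.\ ends in a settled state and adds at most $C(\|x\|^2+rh)$ to $\cD$.

(b) Let $\mu^{-2}$ be an integer in $[1,\lambda^{-2}]$. A probing round of accuracy $\mu$ started in a settled state w.h.p.\ ends in a settled state, adds at most $C(p+rh/\mu^2+rh^2)$ to $\cD$, and satisfies
\[
\|\hB-B^0\|_F^2\le9\sum_{a,b}\min\big(\mu^2,(B_{ab}^0)^2\big),\qquad\|\hB-B^0\|_F^2\le U\le27\,G(\mu).
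\]
\end{lemma}

\begin{lemma}\label{lem:martingale}
For any policy, with probability at least $1-\delta/2$, for all $T\ge1$,
\[
\sum_{t\le T}\|y(t)\|^2\le C\big(\cD(T)+pT+\ell\big),\qquad X(T)\le C\big(\cD(T)+\sqrt{pT\ell}+\ell\big).
\]
\end{lemma}

\subsubsection{Good events}

Let $\cE_2$ be the event of Lemma~\ref{lem:martingale}. Let $\cE_1$ be the event that, in every episode, the conclusions of Theorems~\ref{thm:control} and~\ref{thm:learning} and of Lemma~\ref{lem:probe} hold, and the control phase ends at a state with
\begin{equation}\label{eq:end}
\|x(n)\|^2\le2D+C(p+h)\le(qn)^C .
\end{equation}
This last property holds w.h.p.\ by \eqref{eq:energy} and \eqref{eq:crude}. For large $C_0$, condition \eqref{eq:standing} holds in every episode. The state $x(0)=0$ is settled, and each successful stage provides the starting condition of the next. Episode $i$ has at most $i+1$ probing rounds. Summing over the first stage that fails gives
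\[
\prob(\cE_1^c)\le\sum_{i\ge0}(i+5)e^{-ch_i}\le\delta/2
\]
for large $C_0$. Thus $\prob(\cE_1\cap\cE_2)\ge1-\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Work on $\cE_1\cap\cE_2$. Let $I$ be the episode containing time $T$, and put $h=h_I$ and $\chi=\chi_{1/\sqrt T}$. We have $n_{i+1}\le8n_i$, and $n_{I-1}\le T$ if $I\ge1$. As $h_i\ge4$, this gives $4^I\le T$. So $I+1\le C\ell$, $h\le C\ell$, and $\chi_{\lambda_i}\le\chi$ for $i\le I$. Define
\[
\Gamma(z)=\inf_{\mu>0}\{r/\mu^2+zG(\mu)\}.
\]
The function $G$ is nondecreasing and $G(\sqrt2\mu)\le2G(\mu)$. Replacing $\mu$ by $\sqrt2\mu$ shows that $\Gamma(z/4)\le\Gamma(z)/2$. Hence $\sum_{i\le I}\Gamma(4^i)\le2\Gamma(4^I)$.

\emph{Amount of probing.} Let $j_i$ and $\hB^{(i)}$ be the values of $j$ and $\hB$ at the end of episode $i$. Suppose $j_i\ge1$, and let $\mu'=2^{1-j_i}$. The test that triggered round $j_i$ implies $r/\mu'^2\le27\cdot4^iG(\mu')$. For every $\mu$, either $r/\mu'^2\le r/\mu^2$ or $G(\mu')\le G(\mu)$. So $r/\mu'^2\le27\,\Gamma(4^i)$. Including the case $j_i=0$, we have
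\begin{equation}\label{eq:j}
4^{j_i}r\le r+108\,\Gamma(4^i).
\end{equation}
When the while loop ends, either $4^iU\le4^{j_i}r$ or $j_i=i$. In both cases Lemma~\ref{lem:probe} gives, for $i\le I$,
\begin{equation}\label{eq:FB}
4^i\|\hB^{(i)}-B^0\|_F^2\le4^{j_i}r+9\chi .
\end{equation}

\emph{Control phases.} Let $D^{(i)}$ be the value of $D$ in episode $i$. Projection onto $\Omega$ does not increase the distance to $\Theta^0$. So Theorems~\ref{thm:control} and~\ref{thm:learning}, with \eqref{eq:j} and \eqref{eq:FB}, give for $i<I$
\[
D^{(i+1)}\le Ch\big(\Gamma(4^i)+q+\chi\big)+C\sqrt{h\chi D^{(i)}}\le\tfrac12D^{(i)}+Ch\big(\Gamma(4^i)+q+\chi\big).
\]
Also $D^{(0)}\le C(p+h\chi)$, because $\|\Theta^0\|_F^2\le N(\Theta^0)$. Summing,
\[
\sum_{i\le I}D^{(i)}\le Ch\Gamma(4^I)+C(I+1)h(q+\chi).
\]
In a control phase $\Delta=(u-u^*)+L_*(x-x^*)$. By \eqref{eq:end} and Lemma~\ref{lem:probe}(a), phase $i$ and the rest after it add at most $C(D^{(i)}+qh)$ to $\cD$.

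\emph{Total.} By Lemma~\ref{lem:probe}(b) and \eqref{eq:j}, the probing rounds $j=0,\dots,j_I$ add at most $Ch\Gamma(4^I)+C(I+1)qh^2$. If $I\ge1$ then $4^Ih=n_I\le8T$, so $h\Gamma(4^I)\le C\inf_\mu\{r\ell/\mu^2+TG(\mu)\}$. If $I=0$ then $h\Gamma(1)\le h(r+G(1))\le h(q+\chi)$. In either case,
\begin{equation}\label{eq:Dfinal}
\cD(T)\le C\Big(\inf_{\mu>0}\{r\ell/\mu^2+TG(\mu)\}+\ell^2\chi+\ell^3q\Big).
\end{equation}
The theorem follows from \eqref{eq:decomp} and Lemma~\ref{lem:martingale}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Part (i) follows from \eqref{eq:hard} by optimizing $\mu$. If $m\ge\min(r,\sqrt p)$ then $r\sqrt p\le rm+p$. Part (ii) is the case $s=pk$, $m=p\min(k,r)$. In (iii) we have $N(\Theta^0)\le q$, $s_\lambda(\Theta^0)\le q\lambda^{-\nu}$, and $G(\mu)\le2p\mu^{2-\nu}$ for $\mu\le1$. Take $\mu=T^{-1/(4-\nu)}$.

For (iv) take $\delta=(qT)^{-4}$. On $\cE_1\cap\cE_2$, Lemma~\ref{lem:martingale} and \eqref{eq:Dfinal} with $\mu=1$ give $\|u(t)+L_0x(t)\|^2\le\Xi:=Cq^2T\ell^3$ for all $t\le T$. The variant switches permanently to $u=-L_0x$ as soon as a proposed control would violate this bound. Then \eqref{eq:Dfinal} still holds on $\cE_1\cap\cE_2$. By \eqref{eq:stable}, we always have $\cD(T)\le C(T\Xi+\sum_{t\le T}\|w(t)\|^2)$. By Cauchy--Schwarz, the complement of $\cE_1\cap\cE_2$ adds at most $CT\Xi\sqrt\delta\le C\ell^3$ to $\E\cD(T)$. Since $\E X(T)=0$, the first claim follows from \eqref{eq:decomp}. If $m$ is known, let each probing round return $U=9m\mu^2$. The whole proof then applies with $m\mu^2$ in place of $G(\mu)$.
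\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In part (b), $J_*=p$ and $\cR(T)\ge\sum_{t=1}^T\|w(t)\|^2-(T+1)p$. The sum is chi-square with $pT$ degrees of freedom, so it exceeds $pT+\sqrt{pT}$ with probability at least an absolute constant.

For part (a) we use Assouad's hypercube method, as does \cite{SF}. Let $\mathcal P$ be the pattern in which column $b$ occupies rows $(b-1)d+1,\dots,bd$ modulo $p$. It has at most $k$ entries per row. Set
\[
\beta=1/100,\qquad\eps^2=\beta/\sqrt{dT},\qquad W=Trd\eps^2=\beta r\sqrt{dT}.
\]
Let $B=B^0$ have independent uniform $\pm\eps$ entries on $\mathcal P$ and zeros elsewhere. Then $\|B\|^2\le dk\eps^2\le\beta$, so $\Theta^0\in\Omega$. Expectations below include the draw of $B$. We may assume that the expected cost is finite. Write $\bar\cD=\E\cD(T)$.

\emph{The optimal gain.} The singular value decomposition of $B$ splits the Riccati equation into scalar equations. For a singular value $\varsigma$ the gain is $g\varsigma$, where $g=K/(2+2\varsigma^2K)$ and $K=1+g/2$. These give $K\le4/3$ and $2/3-2\varsigma^2\le g\le2/3$. Consequently $\|K_*\|\le4/3$, $\|M_*\|\le1/2$, and for all $x$,
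\begin{equation}\label{eq:Lapprox}
\|L_*x\|\le\tfrac23\|B^\tp x\|,\qquad\|L_*x-\tfrac23B^\tp x\|\le2\beta\|B^\tp x\| .
\end{equation}
We have $x(t+1)=M_*x(t)+B\Delta(t)+w(t+1)$. Given $B$, the response of this recursion to $w$ has covariance at most $\frac43I$ at each time. The response to $\Delta$ has total squared norm at most $4\beta\cD(T)$ up to time $T+1$. So \eqref{eq:decomp} gives
\[
\E\cR(T)\ge\bar\cD-\tfrac43\big(\tfrac83p+8\beta\bar\cD\big)\ge\bar\cD/2-4p .
\]
It suffices to prove $\bar\cD\ge W/576$, and we may assume $\bar\cD\le W$. The same splitting of $x$, with $u=\Delta-L_*x$, gives
\begin{equation}\label{eq:budget}
\E\sum_{t\le T}\|B^\tp x(t)\|^2\le\tfrac83W+8\beta^2W\le3W,\qquad\E\sum_{t\le T}\|u(t)\|^2\le5W .
\end{equation}

\emph{The signs remain uncertain.} For $(a,b)\in\mathcal P$, let $\tau_{ab}$ be the total variation distance between the laws of $(y(0),\dots,y(T))$ given $B_{ab}=\eps$ and given $B_{ab}=-\eps$. Flipping this sign shifts the conditional mean of $x_a(t+1)$ by $\pm2\eps u_b(t)$. Convexity, Pinsker's inequality and the chain rule give $\tau_{ab}^2\le\eps^2\,\E\sum_{t\le T}u_b(t)^2$. By \eqref{eq:budget}, the average of $\tau_{ab}^2$ over $\mathcal P$ is at most $5\eps^2W/r=5\beta^2$. So the average of $\tau_{ab}$ is at most $1/2$.

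\emph{Uncertainty is costly.} Fix $1\le t\le T$, and let $v_{ab}$ be the variance of $B_{ab}$ given $y(0),\dots,y(t)$. Then $v_{ab}=\eps^2(1-\pi^2)$, where $\pi$ is the posterior mean of the sign and $\E|\pi|\le\tau_{ab}$. So $v_{ab}\le\eps^2$ and $\E v_{ab}\ge\eps^2(1-\tau_{ab})$. The fresh noise in $x_a(t)$ gives $\prob(|x_a(t)|\le1/4)\le1/4$. Hence
\[
\E[x_a(t)^2v_{ab}]\ge\tfrac1{16}\eps^2\big(\tfrac34-\tau_{ab}\big).
\]
The prior and the likelihood both factor over the rows of $B$, so the rows are independent under the posterior. Therefore
\[
\E\big\|u(t)+\tfrac23B^\tp x(t)\big\|^2\ge\frac49\sum_{(a,b)\in\mathcal P}\E[x_a(t)^2v_{ab}]\ge\frac{rd\eps^2}{144}.
\]
Sum over $t$ and use \eqref{eq:Lapprox}, \eqref{eq:budget} and the triangle inequality in $L^2$. We obtain $\bar\cD^{1/2}\ge\sqrt W/12-2\beta\sqrt{3W}\ge\sqrt W/24$. Some $B$ in the hypercube has at least the average regret. \qed

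\begin{thebibliography}{99}\small
\bibitem{AS} Y. Abbasi-Yadkori and C. Szepesv\'ari. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.
\bibitem{ADLM} J. Anderson, J. Doyle, S. Low and N. Matni. System level synthesis. \emph{Annual Reviews in Control}, 2019.
\bibitem{BRT} P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 2009.
\bibitem{BG} S. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 1999.
\bibitem{BE} M. Boveiri and P. Mohajerin Esfahani. Discrete-time adaptive control in high dimensions: near dimension-free performance via mirror descent. arXiv:2608.02256, 2026.
\bibitem{CCK} A. Cassel, A. Cohen and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. ICML, 2020.
\bibitem{CCO} K. Chen, A. Cutkosky and F. Orabona. Implicit parameter-free online learning with truncated linear models. ALT, 2022.
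\bibitem{CKM} A. Cohen, T. Koren and Y. Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. ICML, 2019.
\bibitem{PKL} V. de la Pe\~na, M. Klass and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.}, 2004.
\bibitem{DJ} D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 1994.
\bibitem{EKKZ} Y. Efroni, S. Kakade, A. Krishnamurthy and C. Zhang. Sparsity in partially controllable linear systems. ICML, 2022.
\bibitem{FTM} M. K. S. Faradonbeh, A. Tewari and G. Michailidis. On adaptive linear-quadratic regulators. arXiv:1806.10749, 2018.
\bibitem{FMS} S. Fattahi, N. Matni and S. Sojoudi. Efficient learning of distributed linear-quadratic controllers. arXiv:1909.09895, 2019.
\bibitem{GS} G. Goodwin and K. Sin. \emph{Adaptive Filtering Prediction and Control}. Prentice-Hall, 1984.
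\bibitem{IJV} M. Ibrahimi, A. Javanmard and B. Van Roy. Efficient reinforcement learning for high dimensional linear quadratic systems. NIPS, 2012. arXiv:1303.5984.
\bibitem{JP} Y. Jedra and A. Proutiere. Minimal expected regret in linear quadratic control. arXiv:2109.14429, 2021.
\bibitem{KKW} M. Kempka, W. Kot{\l}owski and M. Warmuth. Adaptive scale-invariant online algorithms for learning linear models. ICML, 2019.
\bibitem{KB} B. Kulis and P. Bartlett. Implicit online learning. ICML, 2010.
\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 2000.
\bibitem{Liu} Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.
\bibitem{MTR} H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.
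\bibitem{MO} H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. COLT, 2014.
\bibitem{NG} R. Nickl and S. van de Geer. Confidence sets in sparse regression. \emph{Ann. Statist.}, 2013.
\bibitem{Oli} R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 2016.
\bibitem{PSAB} J. Perdomo, M. Simchowitz, A. Agarwal and P. Bartlett. Towards a dimension-free understanding of adaptive linear control. COLT, 2021.
\bibitem{SF} M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.
\bibitem{SMTJR} M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. COLT, 2018.
\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
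\bibitem{YH} J. Yu and D. Ho. Achieving performance and safety in large scale systems with saturation using a nonlinear system level synthesis approach. ACC, 2020.
\end{thebibliography}

\appendix
\section{Proof of technical lemmas}

\subsection{Proof of Lemma~\ref{lem:riccati}}

Comparing with the cost of the gain $L_0$ gives $\kappa^{-1}I\preceq K\preceq(\kappa+\kappa^3)(1-\rho^2)^{-1}I$. The identity $K=Q+L^\tp RL+M^\tp KM$ then gives $\|L\|\le C$ and $M^\tp KM\preceq\gamma^2K$ for a constant $\gamma<1$. Hence $\|M^t\|\le C\gamma^t$.

Let primes refer to $\Theta'$. The Riccati equation gives $K=Q+A^\tp KM$ and $RL=B^\tp KM$, and likewise for $\Theta'$. It follows that
\[
K=Q+L'^\tp RL+(A-BL')^\tp KM,\qquad K'=Q+L'^\tp RL+M'^\tp K'(A'-B'L).
\]
Write $A-BL'=M'+P_1$ and $A'-B'L=M-P_2$. Both $\|P_1\|_F$ and $\|P_2\|_F$ are at most $C\|\Theta-\Theta'\|_F$. Subtracting,
\[
K-K'=M'^\tp(K-K')M+P_1^\tp KM+M'^\tp K'P_2 .
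\]
Iterating this identity gives $\|K-K'\|_F\le C\sum_{t\ge0}\gamma^{2t}\|\Theta-\Theta'\|_F$. In $L=(R+B^\tp KB)^{-1}B^\tp KA$ and $M=A-BL$, every factor is bounded in operator norm and Lipschitz in Frobenius norm. So the same is true of $L$ and $M$. \qed

\subsection{Proof of Lemma~\ref{lem:filter}}

We use the dual form \cite{BG} of Talagrand's transport inequality \cite{Tal}. For $w\sim\normal(0,I_p)$ and bounded continuous $f$,
\begin{equation}\label{eq:BG}
\E\exp\Big(\inf_v\big\{f(v)+\tfrac12\|v-w\|^2\big\}\Big)\le\exp\big(\E f(w)\big).
\end{equation}
This extends to every continuous $f$ with $\E|f(w)|<\infty$. If $f$ is bounded below, apply \eqref{eq:BG} to $\min(f,z)$, which truncates the infimum at $z$, and let $z\to\infty$. In general, bound $f$ above by $\max(f,-z)$ and let $z\to\infty$.

For scalars $S$ and $V\ge1$, and $g\sim\normal(0,1)$,
\begin{equation}\label{eq:mixture}
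V^{-1/2}\exp\big(S^2/(2V)\big)=\E_g\exp\big(gS-g^2(V-1)/2\big).
\end{equation}
Condition on the history up to and including $y(t)$, and define
\[
f(v)=\Phi\big(S(t)+vy(t)^\tp,V(t+1)\big)-\Phi\big(S(t),V(t)\big)-v^\tp Ey(t).
\]
By \eqref{eq:mixture} and Fubini's theorem, $f(w(t+1))$ is integrable with conditional mean zero. Since $x(t+1)-\bTh y(t)=Ey(t)+w(t+1)$, the objective in \eqref{eq:filter} equals $f(v)+\frac12\|v-w(t+1)\|^2$ up to a term free of $v$. So $\hw(t+1)$ attains the infimum in \eqref{eq:BG}, and
\[
\exp\Big(\tfrac12\sum_{t'=1}^t\|\hw(t')-w(t')\|^2+\Phi\big(S(t),V(t)\big)-1-\sum_{a,b}E_{ab}S_{ab}(t)\Big)
\]
is a supermartingale starting at $1$. By Markov's inequality, with probability at least $1-e^{-h}$,
\[
\frac12\sum_{t=1}^n\|\hw(t)-w(t)\|^2\le1+h+\sum_{a,b}\Big(|E_{ab}|\sqrt{V_b}\,z_{ab}-\frac{e^{z_{ab}^2/2}}{pq\sqrt{V_b}}\Big),
\]
where $V_b=V_b(n)$ and $z_{ab}=|S_{ab}(n)|/\sqrt{V_b}$. Since $z\le e^{z^2/4}$, a summand is positive only if $e^{z_{ab}^2/4}<pq|E_{ab}|V_b$. Each summand is therefore at most $2|E_{ab}|\sqrt{V_b\log(1+pq|E_{ab}|V_b)}$. \qed

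\subsection{Proof of Lemma~\ref{lem:threshold}}

Let $\mathcal S$ be the set of entries where $|\Theta^0_{ab}|>\lambda$ or $|\tTh_{ab}-\Theta^0_{ab}|>\lambda$. It contains the support of $\bTh$, and $|\mathcal S|\le\sigma$. On $\mathcal S$ we have $|E_{ab}|\le|\tTh_{ab}-\Theta^0_{ab}|+2\lambda$, which sums to at most $\sqrt{\sigma F}+2\lambda\sigma\le3\lambda\sigma$. Off $\mathcal S$ we have $|E_{ab}|=|\Theta^0_{ab}|\le\lambda$, which sums to at most $\lambda s_\lambda(\Theta^0)$.

The columns of $\bTh$ have norm at most $\kappa$, so $N(\bTh)\le\kappa^2|\mathcal S|$. Finally, $N(E)\le2N(\Theta^0)+2N(\bTh)$. \qed

\subsection{Proof of Lemma~\ref{lem:gradient}}

Let $S=n^{-1/2}\sum_{t<n}w_a(t+1)y_b(t)$ and $V=1+\hH_{bb}$. By \eqref{eq:mixture}, $V^{-1/2}e^{S^2/(2V)}$ is a mixture of exponential martingales and has mean one. So $S^2\le V(h/8+\log V)$ with probability at least $1-e^{-h/16}$. On the event \eqref{eq:crude}, $\log V\le h/8$. Then $|S|/\sqrt n\le\sqrt{Vh/(4n)}=\omega_b/2$. Take a union bound over $a,b$. \qed

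\subsection{Proof of Lemma~\ref{lem:hessian}}

We use a martingale small-ball argument \cite{SMTJR} on sparse vectors, followed by the transfer principle of \cite{Oli}.

\emph{One vector.} Fix $1\le t<n$ and condition on the history up to $y(t-1)$. By \eqref{eq:filter}, $\hw(t)$ is the proximal map of a fixed convex function, evaluated at $Ey(t-1)+w(t)$. It is thus $1$-Lipschitz in $w(t)$. By \eqref{eq:control}, $u(t)$ is $\Lambda$-Lipschitz in $w(t)$ for a constant $\Lambda\ge1$.

Let $v=(v_A,v_B)$ be a unit vector. If $\|v_B\|\ge1/(4\Lambda)$ then $v^\tp H^+v\ge1/(16\Lambda^2)$. Otherwise $\|v_A\|\ge3/4$. In that case $\langle v,y(t)\rangle$ increases at rate at least $1/2$ as $w(t)$ moves in the direction of $v_A$. On each line in this direction, the set where $|\langle v,y(t)\rangle|\le1/4$ has length at most $1$. Its conditional probability is therefore at most $(2\pi)^{-1/2}<1/2$. By Azuma's inequality, with probability at least $1-e^{-cn}$ there are at least $n/4$ times with $|\langle v,y(t)\rangle|>1/4$. In both cases, with this probability,
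\[
v^\tp H^+v\ge2c_1,\qquad c_1=1/(128\Lambda^2).
\]

\emph{Sparse vectors.} Let $d=\lambda^{-2}+1\le2n/h$. On the event \eqref{eq:crude}, $\|H^+\|\le(qn)^C$. The $d$-sparse unit vectors have a net of precision $c_1(qn)^{-C}/2$ with at most $(qn)^{C'd}$ points. By \eqref{eq:standing}, this number is at most $e^{cn/2}$. A union bound shows that, w.h.p., $v^\tp Pv\ge0$ for all $d$-sparse $v$, where $P=H^+-c_1I$.

\emph{All vectors.} Given $v\ne0$, let $z$ equal ${\rm sign}(v_b)\|v\|_\omega e_b/\omega_b$ with probability $\omega_b|v_b|/\|v\|_\omega$. Then $\E z=v$. Since $P_{bb}\le\omega_b^2/\lambda^2$, we have $z^\tp Pz\le\|v\|_\omega^2/\lambda^2$. The average $\bar z$ of $d$ independent copies of $z$ is $d$-sparse, so
\[
0\le\E\,\bar z^\tp P\bar z\le\frac{d-1}d\,v^\tp Pv+\frac{\|v\|_\omega^2}{d\lambda^2}.
\]
As $(d-1)\lambda^2=1$, this gives $v^\tp Pv\ge-\|v\|_\omega^2$. \qed

\subsection{Proof of Lemma~\ref{lem:probe}}

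Count time from the start of the rest or round. Throughout, $x(t+1)=M_0x(t)+B^0\eta(t)+w(t+1)$, with $\eta=0$ during rests. W.h.p.\ every $\|w(t)\|$ and $\|\eta(t)\|$ is at most $(qn)^C$. The same then holds for every $\|x(t)\|$ and for $\|\hB\|_F$. By \eqref{eq:standing}, any vector $M_0^{t'}x(t)$ with $t'\ge h$ is then smaller than any prescribed negative power of $qn$. We call such terms negligible.

\emph{Final state and cost.} At the end of a rest, the state is a negligible term plus a $\normal(0,\Sigma)$ vector, where
\[
\Sigma=\sum_{t<h}M_0^t(M_0^t)^\tp,\qquad\|\Sigma\|\le(1-\rho^2)^{-1}.
\]
By \eqref{eq:gauss} it is settled w.h.p., for a constant $C_2$ depending only on $\rho$.

We have $\Delta=(L_*-L_0)x+\eta$ and $\|L_*-L_0\|_F^2\le Cr$. Apply \eqref{eq:energy} to the response to $w$, and \eqref{eq:stable} to the response to $x(0)$ and $\eta$. Over a stage of $n''\ge h$ steps this gives, w.h.p.,
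\[
\sum_t\|\Delta(t)\|^2\le C\Big(\|x(0)\|^2+rn''+\sum_t\|\eta(t)\|^2\Big).
\]
For a rest, this proves (a). For a round, $n''\le h/\mu^2+4h^2$, and $\sum_t\|\eta(t)\|^2\le Crh/\mu^2$ w.h.p.\ by \eqref{eq:gauss}. This proves the cost bound in (b).

\emph{The estimate.} In part 1 of the round, remove the negligible response to $x(0)$. The stacked vector of the $x(t+1)$ and $\eta(t)$ is then centered Gaussian, with covariance of norm at most $C$ by \eqref{eq:stable}. The entry $Z_{ab}$ is a quadratic form with mean $B^0_{ab}$. In \eqref{eq:gauss} it has $\|W\|_F\le C/\sqrt{n'}$ and $\|W\|\le C/n'$. Taking $\tau=ch$ with $c$ small, and restoring the negligible term, we get $\max_{a,b}|Z_{ab}-B^0_{ab}|\le\mu$ w.h.p.

If $|Z_{ab}|\le2\mu$, the error of $\hB_{ab}$ is $|B^0_{ab}|\le3\mu$. Otherwise $|B^0_{ab}|>\mu$ and the error is at most $\mu$. In both cases it is at most $3\min(\mu,|B^0_{ab}|)$. This is the stated bound on $F_B=\|\hB-B^0\|_F^2$.

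\emph{The confidence bound.} Condition on part 1. In part 2,
\[
x(t_l)=M_0^hx(t_l-h)+z_l,\qquad x(t_l+1)-\hB\eta(t_l)=M_0^hx(t_l+1-h)+z_l' .
\]
The $z_l$ are independent $\normal(0,\Sigma)$ vectors. The $z_l'$ are independent $\normal(0,\Sigma')$ vectors, with $\Sigma'=\Sigma+\mu^{-2}(B^0-\hB)(B^0-\hB)^\tp$. We have $\tr\Sigma'-\tr\Sigma=F_B/\mu^2$, and both matrices have Frobenius norm at most $C\sqrt p+F_B/\mu^2$.

Apply \eqref{eq:gauss} with $\tau=ch$ separately to $\frac1h\sum_l\|z_l\|^2$ and to $\frac1h\sum_l\|z_l'\|^2$. W.h.p.\ each is within $8\sqrt c\,(C\sqrt p+F_B/\mu^2)$ of its mean. For small $c$, and including the negligible terms,
\[
|Y-F_B|\le\tfrac12F_B+\tfrac12\sqrt p\,\mu^2 .
\]
Hence $F_B\le U\le3F_B+2\sqrt p\,\mu^2\le27\,G(\mu)$. \qed

\subsection{Proof of Lemma~\ref{lem:martingale}}

Fix $T$ and let $\tau=\log(40T^2/\delta)\le C\ell$. By \eqref{eq:gauss}, outside an event of probability $8e^{-\tau}$,
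\[
\sum_{t=1}^{T+1}\|w(t)\|^2\le C(pT+\ell),\qquad\sum_{t=1}^{T+1}\big(w(t)^\tp K_*w(t)-\tr K_*\big)\le C\big(\sqrt{pT\ell}+\ell\big).
\]
Since $x(t+1)=M_*x(t)+B^0\Delta(t)+w(t+1)$ and $u=\Delta-L_*x$, the first claim follows from \eqref{eq:stable}.

Let $g(t)=2K_*\Theta^0y(t)$ and $\alpha=\min(1,\sqrt{\ell/(pT)})$. Apply Markov's inequality to the exponential martingale with parameter $\alpha$. Outside an event of probability $e^{-\tau}$,
\[
\sum_{t\le T}w(t+1)^\tp g(t)\le\frac\alpha2\sum_{t\le T}\|g(t)\|^2+\frac\tau\alpha .
\]
By the first claim, the right side is at most $C(\cD(T)+\sqrt{pT\ell}+\ell)$. This proves the second claim. The total failure probability is at most $\sum_{T\ge1}9\delta/(40T^2)\le\delta/2$. \qed

\end{document}
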